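# On Henneberg Constructions for the Minimal Problems of Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal problem of rank-$r$ matrix factorization has just enough observations to leave finitely many solutions. Jiang, Oskarsson and Åström stated that two Henneberg extensions generate all minimal problems of rank 2, and conjectured that $r$ extensions suffice in rank $r$. We show that the rank-2 statement is false as formulated. We then relax the extensions and prove that $r$ of them reach every minimal problem, in every rank. A relaxed extension need not preserve minimality, so its result has to be tested. Our main theorem shows that this cannot be avoided. For each $r\ge2$ there are arbitrarily large minimal problems such that any step producing them from one smaller minimal problem, if it preserves minimality regardless of the rest of the matrix, must rewrite a constant fraction of the rows and columns.

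## 1. Introduction

Let $X$ be an $m\times n$ matrix of rank $r$, and let an index matrix $W\in\{0,1\}^{m\times n}$ mark its observed entries. Factorization with missing data asks for $U$ and $V$, each with $r$ rows, such that

$$W\odot(X-U^TV)=0. \tag{1}$$

Such problems occur in structure-from-motion and photometric stereo. The index matrix is *minimal* if it has $r(m+n-r)$ ones and, for generic $X$, equation (1) leaves finitely many products $U^TV$. Robust estimators sample minimal problems, so one would like to generate all of them by simple rules.

Jiang, Oskarsson and Åström [6] proposed such rules. Their Theorem 2.5 states that Henneberg-1 and Henneberg-2 extensions generate all minimal index matrices for $r=2$. Their Conjecture 2.1 asserts the same for Henneberg-1 to Henneberg-$r$ extensions in rank $r$.

**Related work** Minimal index matrices are the bases of the matrix completion matroid [12, 8], also called the bipartite rigidity matroid [7]. Several local operations preserve minimality: adding a vertex of degree $r$, splitting a vertex [7, Lemmas 3.7 and 3.8], and the double 1-extension of Jackson, Jordán and Tanigawa [5]. The last of these stands in for the classical 1-extension in [4], where highly connected bipartite graphs are shown to be rigid.

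For $r=2$, Bernstein [1] characterized independence by edge orientations; see also [2, 14]. In higher rank there are descriptions when $\min(m,n)\le r+3$ [2] and special families of bases [10]. To our knowledge, it has been open whether some bounded collection of minimality-preserving operations generates all bases.

We contribute (i) a counterexample to Theorem 2.5 of [6], (ii) a corrected construction that works in every rank, and (iii) for every $r\ge2$, a linear lower bound, of optimal order, on the size of extensions that always preserve minimality.

## 2. Generating minimal problems in every rank

### 2.1. Describing minimal index matrices

We identify $W$, up to permutations, with a bipartite graph $G$ on its rows and columns. Each vertex $b$ has a *position* $p_b\in K^r$, its column in $U$ or $V$, where $K\supseteq\mathbb C$ is a field. Positions are *generic* if their coordinates are algebraically independent over $\mathbb C$. They are generic unless we say otherwise.

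A *load* $f$ assigns a *force* $f_b\in K^r$ to each vertex. The *edge load* $\rho_{ij}$ has force $p_j$ at $i$, force $p_i$ at $j$, and zero elsewhere. It is the gradient of $p_i\cdot p_j$. We write $\langle G\rangle$ for the span of the edge loads of $G$. By the Jacobian criterion [12, 8], a graph with $m,n\ge r$ is minimal exactly when it has $r(m+n-r)$ edges and their loads are independent.

The *moment* of $f$ on a vertex set $T$ is

$$M_T(f)=\sum_{\text{rows } i\in T}p_if_i^T-\sum_{\text{columns } j\in T}f_jp_j^T .$$

A load is *balanced* if its total moment is zero. Edge loads are balanced, and adding a vertex with $r$ edges raises the rank by $r$. A dimension count therefore shows that a minimal graph spans all balanced loads on its vertices. So does a complete bipartite graph with $m,n\ge r$.

For a set $A$ of vertices on one side, put $\Lambda_A=\{\lambda\in K^A:\sum_a\lambda_ap_a=0\}$. We write $\lambda\otimes z$ for the load with force $\lambda_az$ at each $a\in A$.

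The next lemma is a bipartite analogue of the rigid partitions of [9].

**Lemma 2.1.** *Partition the rows into $r$ nonempty classes, and likewise the columns. If each row class together with each column class induces a tree, then $G$ is minimal.*

*Proof.* There are $r(m+n)-r^2$ edges. Specialize the positions in class $\alpha$ to the unit vector $e_\alpha$. The edge loads then form a block diagonal matrix. Its $r^2$ blocks are incidence matrices of trees, so the loads are independent. ∎

### 2.2. Relaxed Henneberg extensions

**The extensions of [6]** Henneberg-1 adds a column with $r$ ones. Henneberg-2 copies $r+1$ ones of an existing column into a new column, and then clears one entry of the old column. Both may also be applied to rows.

**Proposition 2.2.** *For $r=2$ there is a minimal $18\times18$ index matrix that is the result of neither extension.*

*Proof.* Let $\Pi$ be the $9\times9$ cyclic shift, and consider

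$$\begin{bmatrix}I+\Pi&I+\Pi^2\\ I+\Pi^2&\Pi^6+\Pi^7\end{bmatrix}.$$

Each block represents an 18-cycle. Clear one nonzero entry in each block, using four distinct rows and four distinct columns. The result is minimal by Lemma 2.1. All its degrees are at least 3, which excludes Henneberg-1.

A Henneberg-2 extension leaves a $2\times2$ submatrix of ones. In the displayed matrix, two rows in the same block row share a column at the index differences $\pm1,\pm2$. Two rows in different block rows share a column at the differences $0,1,7,8$ in the left half and $2,3,4,5$ in the right half. In each case the differences are distinct modulo 9, so no two rows share two columns. ∎

The proof in [6] assumes that a column with three ones can always be reduced, and this is the step that fails. To repair it, we no longer require the old column to contain all the rows of the new one.

**Relaxed Henneberg-$k$ extension** Add an empty column. Move $k-1$ ones, from distinct rows, along their rows into it. Then give it $r$ further ones. The columns that lose entries are the *donors*. The row version is symmetric.

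**Theorem 2.3.** *For every $r\ge1$, each minimal index matrix arises from the $r\times r$ matrix of ones by relaxed Henneberg-1 to Henneberg-$r$ extensions, with all intermediate matrices minimal. If $r\le3$, each extension needs at most one donor. For any $r$, the same holds for each extension whose result has more than $\binom{2r-2}{r-1}$ rows or columns.*

*Proof.* As for bar frameworks [13], we delete a vertex and restore the rank. Let $G$ be minimal with $m\le n$ and $n>r$. Choose a column $v$ of least degree, with neighbour set $N$. Since $G$ has fewer than $2rn$ edges and $G-v$ is independent, $|N|=r+t$ with $0\le t<r$.

Let $\mathcal Q$ be the space of balanced loads on the vertices of $G-v$, modulo $\langle G-v\rangle$. It has dimension $t$. For $z\in K^r$ define

$$\Phi(z):\Lambda_N\to\mathcal Q,\qquad \lambda\mapsto\lambda\otimes z .$$

For every column $w$ and every $\lambda\in\Lambda_N$,

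$$\lambda\otimes p_w=\sum_{i\in N}\lambda_i\rho_{iw}. \tag{2}$$

Taking $w=v$, the independence of $G$ shows that $\Phi(p_v)$ is injective.

Fix a set $D$ of $r$ other columns. Their positions span $K^r$. By (2), for $T\subseteq N$ the span in $\mathcal Q$ of the edges in $T\times D$ contains $\Phi(p_v)\Lambda_T$, so it has dimension at least $|T|-r$.

Rado's theorem [11] says that a finite family of sets of vectors has independent representatives if any $j$ of the sets span dimension at least $j$. Apply it to the sets $\{\rho_{iw}:w\in D\}$ for $i\in N$, after adjoining the same $r$ new independent vectors to each. We obtain $t$ edges in distinct rows of $N$ that form a basis of $\mathcal Q$. Adding them to $G-v$ gives a minimal graph, and $G$ is a relaxed Henneberg-$(t+1)$ extension of it. The first claim follows by induction.

Next, $\det\Phi(z)$ is a nonzero form of degree $t$ in $z$. It cannot vanish at $\binom{r+t-1}{t}$ generic points. So if $n>\binom{r+t-1}{t}$, then $\Phi(p_w)$ is invertible for some $w\ne v$, and by (2) all $t$ edges can be chosen at $w$.

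This inequality holds if $n>\binom{2r-2}{r-1}$, and also if $t\le1$. For $r\le3$ the only other case is $r=3$, $t=2$. There $5n\le3(m+n)-9$, so $n\ge9>6$. ∎

## 3. The limits of safe extensions

A relaxed extension may destroy minimality. We now ask whether other bounded extensions could avoid this defect.

**Definition 3.1.** A *step* consists of minimal graphs $G',G$ and vertex sets $S',S$ with $G'-S'=G-S$ and $|S'|<|S|$. Its *size* is $|S|$. Let $L$ consist of the edges of $G'$ at $S'$, and $R$ of the edges of $G$ at $S$. Let $B$ be the set of vertices of $G-S$ met by $L$ or $R$.

A *context* is any bipartite graph $C$ whose vertices include $B$ and avoid $S\cup S'$. The step is *safe* if, for every context, minimality of $C\cup L$ implies minimality of $C\cup R$.

Thus a safe step rewrites or adds $|S|$ rows and columns, and it works whatever the rest of the matrix is. Henneberg-1, vertex splitting and the double 1-extension give safe steps of sizes 1, 2 and 3.

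**Theorem 3.2.** *For every $r\ge2$ there is $c>0$ such that, for all large $h$, some minimal $rh\times rh$ index matrix is not the result of any safe step of size at most $ch$.*

The order of the bound is optimal, since rewriting the entire matrix is safe. The Henneberg-$k$ extensions with $k>2$ are not spelled out in [6], but they are described as preserving minimality. Theorem 3.2 refutes Conjecture 2.1 of [6], for every $r\ge2$, under any reading in which they are safe and of bounded size.

The proof shows that safety lets us recover generic positions for all vertices of $S$ from the loads of $L$. A dimension count then gives $|S'|\ge|S|$.

### 3.1. Sparse minimal index matrices

Put $d=200r^2$ and $\eta=1/106$.

**Lemma 3.3.** *There is $\varepsilon>0$ such that, for all large $h$, some minimal graph $G$ with $rh$ rows and $rh$ columns has these properties:*

1. *Its girth exceeds $d$.*
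2. *All degrees are $2r$, except for $2r^2$ deficient vertices of degree $2r-1$, at pairwise distance at least $d$.*
3. *Any $v\le\varepsilon h$ vertices span at most $(1+\eta)v$ edges.*

*Proof.* Take $r$ row classes and $r$ column classes of size $h$. A *configuration* consists of a bipartite Hamilton cycle on each of the $r^2$ pairs of a row class and a column class. It is $2r$-regular, so at most $\kappa=2(2r)^{d+1}$ vertices lie within distance $d$ of an edge.

We use switchings in the manner of Erdős and Sachs [3]. Given an edge $ab$, orient its Hamilton cycle from $a$ to $b$. Choose an edge directed from $b'$ to $a'$, with $b'$ on the side of $b$, at distance more than $d$ from $ab$. There are at least $h-\kappa$ choices. Replacing the two edges by $ab'$ and $a'b$ gives another configuration.

If the old girth is $\gamma$, every new cycle has length greater than $d$ or at least $2\gamma$. Repeatedly switching an edge of a shortest cycle therefore produces girth greater than $d$. Further switchings keep this property.

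Choose uniformly among configurations of girth greater than $d$, with $h\ge4\kappa$. Fix $j\le h/4$ distinct edges. If all are present, at least $h/2$ switchings remove the last and keep the others. Each result arises in at most four ways, since $b'$ and $a'$ are cycle neighbours of $a$ and $b$ in it. By induction, the $j$ edges are present with probability at most $(8/h)^j$.

For $v\le\varepsilon h$ and $j=\lceil(1+\eta)v\rceil$, the probability that some $v$ vertices span at least $j$ edges is at most

$$\binom{2rh}{v}\binom{v^2}{j}\Big(\frac8h\Big)^j\le\big(16e^2r(8e\varepsilon)^\eta\big)^v\le3^{-v},$$

provided $\varepsilon$ is small. These bounds sum to less than 1, so some configuration has properties 1 and 3. Delete one edge from each of its Hamilton cycles, chosen greedily at pairwise distance more than $d$. The result has property 2 and is minimal by Lemma 2.1. ∎

Fix this $G$. A *thread* in a vertex set $S_0$ is a path of 18 vertices of $S_0$, none deficient, each with exactly two neighbours in $S_0$.

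**Lemma 3.4.** *If $|S_0|\le\varepsilon h$ and $S_0$ spans an edge, then $S_0$ contains a thread or a non-deficient vertex with exactly one neighbour in $S_0$.*

*Proof.* Suppose the second alternative fails. Take a component of $G[S_0]$ with $v\ge2$ vertices. It contains a cycle or joins two deficient vertices, so $v>d$. If it is a cycle without deficient vertices, it contains a thread.

Otherwise, measure degrees in the component. We have $\sum_{\deg x\ge3}(\deg x-2)\le2\eta v+2r^2$. Remove the vertices that are deficient or have degree at least 3. There are at most $2\eta v+4r^2$ of them, with total degree at most $6\eta v+10r^2$. At most $3\eta v+5r^2$ paths remain. If each had at most 17 vertices, then $v\le53\eta v+89r^2$. This gives $v\le178r^2$, a contradiction. ∎

Suppose from now on that $G$ results from a safe step with $|S|\le\varepsilon h/3$. While some vertex outside $S$ has two neighbours in $S$, add it to both $S$ and $S'$. This preserves safety, because it only fixes part of the context. By property 3, the process stops before $S$ triples in size.

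We may therefore assume that $|S|\le\varepsilon h$ and that each vertex of $B$ has degree at most 1 in $R$. We rename $S'$ to be disjoint from $S$.

### 3.2. Consequences of safety

Let $R_0$ be a bipartite graph whose vertices are divided into *inner* vertices and a *boundary* $\partial$. A *leaf* is a boundary vertex of degree 1. For an edge set $Q\subseteq R_0$, let $\partial Q$ be the set of its boundary endpoints, and put

$$\operatorname{ex}(Q)=|Q|-r\cdot(\text{number of inner endpoints of }Q).$$

Let $H$ be a graph with positions whose vertices include $\partial$. Write $F_T$ for the space of loads in $\langle H\rangle$ supported on $T$. We say that $H$ *imitates* $R_0$ if the following hold.

**(a)** $\dim F_\partial=\operatorname{ex}(R_0)$.

**(b)** $\dim F_{\partial Q}\ge\operatorname{ex}(Q)$ for every $Q\subseteq R_0$.

**(c)** Suppose $r=2$, $y$ is an inner vertex of $Q\subseteq R_0$, and $Z$ is a union of components of $Q-y$. Consider the $f\in F_{\partial Q}$ for which $M_{Z\cap\partial}(f)$ has zero first row (if $y$ is a column) or zero first column (if $y$ is a row). They form a space of dimension at least $\operatorname{ex}(Q)-1$.

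Comparing (a) with (b) for the edges not at $b$ gives

$$\dim\{f_b:f\in F_\partial\}\le\deg_{R_0}b\qquad(b\in\partial). \tag{3}$$

**Lemma 3.5.** *The graph $L$, with generic positions on $B\cup S'$, imitates $R$ with boundary $B$.*

*Proof.* Let $C$ be a context on $B$ and some new vertices. Let $C^*$ be the complete bipartite graph on the vertices of $C$ and $G-S$. The graph $L\cup C^*$ contains $G'$ and joins each new vertex to at least $r$ old ones, so it spans all balanced loads. Hence

$$\dim F_B=\dim(\langle L\rangle\cap\langle C^*\rangle)=|L|-r|S'|=|R|-r|S|,$$

which is (a).

Choose a maximal $C'\subseteq C$ with $L\cup C'$ independent, and extend $L\cup C'$ to a minimal graph by edges of $C^*$. Safety shows that $R\cup C'$ is independent. Therefore

$$\dim(\langle L\rangle\cap\langle C\rangle)=\dim\langle C\rangle-|C'|\ge\dim(\langle R\rangle\cap\langle C\rangle). \tag{4}$$

The loads in $\langle Q\rangle$ that vanish at all inner vertices form a space $\mathcal D$ of dimension at least $\operatorname{ex}(Q)$. Let the edges of $C$ form the complete bipartite graph on $\partial Q$, $r$ new rows and $r$ new columns. Then $\mathcal D\subseteq\langle C\rangle$ and $\langle L\rangle\cap\langle C\rangle=F_{\partial Q}$, so (4) gives (b).

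For (c), let $y$ be a column; the other case is symmetric. Let $C$ consist of two such complete graphs, built on $Z\cap\partial$ and on $\partial Q\setminus Z$, that share exactly one new row $w$. A balanced load on $\partial Q$ lies in $\langle C\rangle$ exactly when $\mu^TM_{Z\cap\partial}(f)=0$, where $\mu$ spans $p_w^\perp$.

For $f\in\mathcal D$, only the edges at $y$ contribute to this moment, so it has the form $up_y^T$. The condition thus has codimension at most 1 in $\mathcal D$. Now apply (4) and specialize $\mu$ to $e_1$, which cannot reduce the dimension of a kernel. ∎

### 3.3. Recovering vertices from loads

We will adjoin vertices whose positions depend on earlier ones, so positions are no longer assumed generic. Let $\Gamma$ be the group that acts on row positions by $g_1\in GL_r$, acts on column positions by an independent $g_2\in GL_r$, and scales each position separately.

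The spaces $F_T$ are equivariant under $\Gamma$. Forces at rows transform by $g_2$, forces at columns by $g_1$, and moments by $M\mapsto g_1Mg_2^T$. Scaling $p_b$ scales $f_b$ inversely.

Let $Y\subseteq(\mathbb C^r)^{V(H)}$ be an irreducible $\Gamma$-invariant variety on which no position vanishes identically. We take $K=\mathbb C(Y)$ and use the coordinate functions as positions. A *motion* is a field of velocities orthogonal to $\langle H\rangle$. Velocities given on $T$ extend to a motion exactly when they are orthogonal to $F_T$.

For an $r\times r$ matrix $\Omega$, the *trivial motion* $\tau_\Omega$ has velocities $\Omega p_i$ at rows and $-\Omega^Tp_j$ at columns. Its pairing with $f$ over $T$ is $\operatorname{tr}(\Omega M_T(f))$.

We call $(H,Y)$ a *model* if all motions are tangent to $Y$. Motions are then the derivations $\delta$ of $K/\mathbb C$ that kill $p_i\cdot p_j$ for all edges $ij$, with velocities $\delta p_b$. A *relation* is a load orthogonal to all derivations. A set of positions is generic exactly when it supports no nonzero relation.

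**Lemma 3.6.** *In a model the following hold.*

1. *A motion vanishing on $T$, applied coordinatewise, preserves $F_T$. It therefore preserves the space of forces of $F_T$ at any vertex, and the space of its moments on any subset of $T$.*
2. *A relation $f$ satisfies $f_b\cdot p_b=0$ for all $b$. Moreover, for every $\Theta\in K^{r\times r}$, the load $f^\Theta$ with forces $\Theta f_i$ at rows and $\Theta^Tf_j$ at columns lies in $\langle H\rangle$.*

*Proof.* The first part uses the familiar fact that motions are closed under brackets. Let $\delta$ vanish on $T$, let $f\in F_T$, and let $\delta'$ be any motion. Applying $\delta$ to $\sum_bf_b\cdot\delta'p_b=0$ gives

$$\sum_b\delta f_b\cdot\delta'p_b=-\sum_bf_b\cdot[\delta,\delta']p_b=0 .$$

So $\delta f\in F_T$.

For the second part, invariance under scaling gives $f_b\cdot p_b=0$. In a model, relations lie in $\langle H\rangle$. Acting on the rows by $g\in GL_r(\mathbb C)$ turns $f$ into the relation $(g^{-T}f_i,\,f_j)$ at the transformed point. This is a combination of edge loads with forces $p_j$ at $i$ and $gp_i$ at $j$. Multiplying the column forces by $g^{-1}$ proves the claim for $\Theta=g^{-T}$. Such matrices span $K^{r\times r}$. ∎

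A *state* is a model that imitates a graph $R_0$. We call an inner vertex $x$ *ready*, with leaves $A$ and direction $z\ne0$, if:

- $A$ consists of at least $r$ leaves adjacent to $x$, with generic positions;
- the forces of $F_\partial$ at each $a\in A$ span $Kz$;
- $F_A=\Lambda_A\otimes z$.

We also consider the condition

$$\text{every motion with } z\cdot\delta p_a=0 \text{ for all } a\in A \text{ preserves } Kz. \tag{5}$$

To *promote* $x$ is to delete $A$ from $R_0$ and make $x$ a boundary vertex.

**Lemma 3.7.** *Let $x$ be ready. Promoting $x$ gives a state in each of the following cases.*

1. *Condition (5) holds, and we add $x$ and the edges $ax$, $a\in A$, to $H$, with $p_x=tz$ for a new variable $t$.*
2. *$F_\partial=F_A\oplus F_{\partial\setminus A}$, and we add $x$ to $H$ as an isolated vertex with $r$ new variables as its position.*

*Proof.* Consider case 1, extending scalars to $K(t)$. The line $Kz$ is equivariant, so the new variety is $\Gamma$-invariant. From a motion of the new graph, subtract a trivial motion so that $x$ has velocity zero. What remains is a combination of old motions $\delta$ with $z\cdot\delta p_a=0$ on $A$. By (5), each has $\delta z=\beta z$ for a scalar $\beta$, and setting $\delta t=-\beta t$ gives $\delta p_x=0$. So we have a model.

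Since $\Lambda_A\otimes z=F_A$, a load of the new graph that vanishes at $x$ is a load of the old graph. For $f\in F_\partial$, let $\pi(f)$ be obtained by subtracting multiples of the $\rho_{ax}$ to cancel the forces on $A$. The kernel of $\pi$ is $F_A$, of dimension $|A|-r$. Its image consists of all loads of the new graph supported on the new boundary, because the $\rho_{ax}$ can also cancel any force at $x$. This proves (a).

Conditions (b) and (c) are unchanged if $Q$ avoids $x$. Otherwise apply the old conditions to $Q\cup\{ax:a\in A\}$, whose excess is $\operatorname{ex}(Q)+|A|-r$, adding $A$ to $Z$ if $x\in Z$. Then apply $\pi$, which preserves the moment in (c).

In case 2 we clearly have a model. The same counts apply, with $\pi$ the projection onto $F_{\partial\setminus A}$. ∎

**Lemma 3.8.** *In a state, suppose the inner vertex $x$ has a set $A$ of at least $r+1$ leaves with generic positions. Then $x$ is ready, and one of the cases of Lemma 3.7 applies.*

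*Proof.* By (b), any $r+1$ vertices of $A$ support a nonzero load. Being balanced, it has the form $\lambda\otimes z$ with all $r+1$ coefficients nonzero. By (3), the line $Kz$ is the same for all these subsets and contains all forces of $F_\partial$ on $A$. These loads span $\Lambda_A\otimes z$, so $x$ is ready.

If every load in $F_\partial$ has zero moment on $A$, we are in case 2. Otherwise fix $f\in F_\partial$ with $M_A(f)\ne0$, and let $\delta$ be as in (5). For each $a\in A$ there is a motion $\delta_a$ that agrees with $\delta$ at $a$ and vanishes on $\partial\setminus\{a\}$.

Subtracting an element of $F_A$ from $f$ gives a load that vanishes at $a$ but not on all of $A$. By Lemma 3.6 with $T=\partial\setminus\{a\}$, the motion $\delta_a$ preserves $Kz$. By the same lemma with $T=A$, so does $\delta-\sum_a\delta_a$. This proves (5). ∎

A thread vertex has $2r-2$ leaves. This is enough for Lemma 3.8 unless $r=2$.

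**Lemma 3.9.** *Let $r=2$. In a state, suppose there is a path of 18 inner vertices of degree 4, each with two leaves, and that the positions of these leaves are jointly generic. Then it contains consecutive vertices $x_1,\dots,x_6$ such that $x_2,\dots,x_5$ are ready and satisfy (5). Their directions satisfy $Kz_2\ne Kz_4$ and $Kz_3\ne Kz_5$.*

*Proof.* Let $A_1,\dots,A_{18}$ be the pairs of leaves. The moment on a pair determines the forces on it. By (b), there is a nonzero load $f^i$ on $A_i\cup A_{i+1}$. Being balanced, it is nonzero on both pairs. In any combination of the $f^j$, the moment on $A_1\cup\dots\cup A_i$ detects the coefficient of $f^i$.

*Choice of the six vertices.* By (a), and (b) for the edges not meeting the path, the 18 pairs support a space of loads of dimension at most 19. Divide the path into three blocks of six. Suppose each block supported a load outside the span of its own five $f^i$. These three loads and $f^1,\dots,f^{17}$ would be independent. Indeed, in a linear dependence the moments eliminate $f^6$ and $f^{12}$, and the rest splits by blocks. This would give dimension 20.

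So some block has no extra load, and we number it $1,\dots,6$. Any run of consecutive pairs in it supports only combinations of the $f^j$ within the run. Fix $2\le i\le5$ and put $T=A_{i-1}\cup A_i\cup A_{i+1}$. Then $F_T$ has the basis $f^{i-1},f^i$.

*The restrictions of $f^{i-1}$ and $f^i$ to $A_i$ are independent.* Suppose not. Then the moments of $F_T$ on each of the three pairs span the same line $KN$, and any two of the pairs support a nonzero load.

Let $\operatorname{tr}(\Omega N)=0$. For each of the three pairs, some motion agrees with $\tau_\Omega$ there and vanishes on the other two. By Lemma 3.6 it preserves $KN$. So does $\tau_\Omega$ minus the sum of these three motions, which vanishes on $T$. Hence $\tau_\Omega$ preserves $KN$. By equivariance, this means

$$\operatorname{tr}(\Omega N)=0\ \Longrightarrow\ \Omega N-N\Omega\text{ is a multiple of }N .$$

By equivariance again, at a general point of $Y$ every matrix $g_1Ng_2^T$ has this property. One of them is $\operatorname{diag}(1,0)$ or $\operatorname{diag}(1,2)$, and there $\Omega=e_1e_2^T$ violates it.

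*Readiness.* Write $A_i=\{a,b\}$. By (3) and the preceding step, the forces of $F_\partial$ at $a$ and $b$ range independently over two lines. By (c) with $Q=R_0$, $y=x_i$ and $Z=A_i$, the map $f\mapsto(p_a)_1f_a+(p_b)_1f_b$ has rank at most 1 on $F_\partial$. So the two lines are one line $Kz_i$. Since $F_{A_i}$ and $\Lambda_{A_i}$ are both zero, $x_i$ is ready.

*Condition (5).* The motions $\delta_a,\delta_b$ from the proof of Lemma 3.8 preserve $Kz_i$, because the forces at $a$ and $b$ are independent. So we may assume that $\delta$ vanishes on $A_i$. The velocities equal to $\delta$ on $A_{i-1}$ and zero on $A_i\cup A_{i+1}$ are orthogonal to $F_T$. They extend to a motion $\delta'$. Lemma 3.6 applies to $\delta'$ on $A_i\cup A_{i+1}$ and to $\delta-\delta'$ on $A_{i-1}\cup A_i$. Both therefore preserve $Kz_i$.

Finally, say $x_3$ is a column. By balance, $M_{A_3}(f^2)$ and $M_{A_3}(f^3)$ are multiples of $z_2z_3^T$ and $z_4z_3^T$. They are independent, so $Kz_2\ne Kz_4$. The other cases are symmetric. ∎

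### 3.4. Proof of Theorem 3.2

Start with $H=L$, the full space of positions as $Y$, and $R_0=R$. This is a state by Lemma 3.5. Delete the isolated boundary vertices of $R_0$, which carry no force by (3). Vertices deleted from $R_0$ always remain in $H$.

Let $P$ consist of $B$ and the vertices promoted so far. We use the following claim, proved below from the operations already performed.

**Claim.** *Whenever all boundary vertices of $R_0$ have degree less than $r$, the positions of $P$ are generic.*

**The procedure** Before each round, all boundary vertices are leaves, and inner vertices have the same degree as in $G$. While two inner vertices are adjacent, Lemma 3.4 allows one of two rounds.

1. If a non-deficient inner vertex has exactly one inner neighbour, promote it. It has $2r-1\ge r+1$ leaves, so Lemma 3.8 applies.
2. Otherwise take consecutive vertices $x_1,\dots,x_6$ of a thread. Promote $x_2,\dots,x_5$ in turn, and then delete $x_3$ and $x_4$.

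For $r\ge3$, the promotions in round 2 use Lemma 3.8. For $r=2$ they use Lemma 3.9. Its conclusions survive each promotion, since forces at the other leaves are unchanged and new motions restrict to old ones. In both cases $p_{x_2},p_{x_4}$ are not parallel, and neither are $p_{x_3},p_{x_5}$. For $r\ge3$ this follows from the Claim.

We check that the deletion gives a state. By (b), each of the edges $x_2x_3$, $x_3x_4$, $x_4x_5$ has a nonzero load on its two ends. By balance, this is a multiple of the edge load. On $(x_3,x_4)$ these three edge loads restrict to the independent vectors

$$(p_{x_2},0),\qquad(p_{x_4},p_{x_3}),\qquad(0,p_{x_5}). \tag{6}$$

So the deletion lowers $\dim F_\partial$ by at least 3, and by (b) by exactly 3. Thus (a) persists, while (b) and (c) are inherited. It also follows that, just before the deletion, the vectors (6) span all restrictions of $F_\partial$ to this pair.

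**Proof of the Claim** Let $f$ be a relation supported on $P$. Suppose it is nonzero on some deleted set, and let $Z$ be the earliest such set. Edges added to $H$ later avoid $S'$, $Z$ and all earlier deleted sets. So each load $f^\Theta$ of Lemma 3.6 agrees on $Z$ with a load that existed when $Z$ was deleted and was supported on the boundary at that time.

If $Z$ consists of leaves or isolated vertices, this confines the force of $f^\Theta$ at $b\in Z$ to a fixed line. But if $f_b\ne0$, that force ranges over all of $K^r$ as $\Theta$ varies. So $f$ vanishes on $Z$.

If $Z=\{x_3,x_4\}$, say with $x_3$ a row, take $\Theta=p_{x_4}\alpha^T$. Since $f_{x_4}\cdot p_{x_4}=0$, the restriction of $f^\Theta$ is $((\alpha\cdot f_{x_3})p_{x_4},\,0)$. This lies in the span of (6) only if it is zero. As $\alpha$ is arbitrary, $f_{x_3}=0$, and symmetrically $f_{x_4}=0$.

Both cases contradict the choice of $Z$, so $f$ is supported on $\partial$. By (3), the forces of $f^\Theta$ at each boundary vertex lie in a fixed proper subspace. Hence $f=0$, which proves the Claim.

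**The remaining stars** The procedure ends with $R_0$ a disjoint union of stars. Each centre $x$ has a set $A_x$ of at least $r+1$ leaves. By Lemma 3.8 it is ready, with some direction $z_x$. By (a), $F_\partial=\bigoplus_xF_{A_x}$.

Every promoted vertex has now been shown to carry a nonzero force, as a leaf of a ready vertex or in (6), before any further edge was attached to it in $H$. An isolated vertex carries no force. So case 2 of Lemma 3.7 never occurred, and each promotion raised $\dim Y$ by exactly one.

Adjoin each remaining centre with position $p_x=t_xz_x$, for new variables $t_x$. The resulting $\Gamma$-invariant variety $Y^+$ has

$$\dim Y^+=r(|B|+|S'|)+|S|. \tag{7}$$

We show that the positions of $B\cup S$ are generic on $Y^+$. For each centre $x$, introduce $r-1$ auxiliary vertices on the side of $x$, with free positions. In $H$, join them and $x$ to all of $A_x$.

Any motion is trivial on this complete bipartite graph, because the positions of $x$ and its auxiliary vertices form a basis. After subtracting that trivial motion, it vanishes on $A_x\cup\{x\}$ and preserves $Kz_x$ by Lemma 3.6. So every motion is tangent to the condition $p_x\in Kz_x$, for each $x$. We therefore have a model again.

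Let $f$ be a relation supported on $B\cup S$. As in the Claim, it vanishes on all deleted sets. Hence $f^\Theta$ is a sum of an element of $\bigoplus_xF_{A_x}$ and new edge loads, so it is balanced on each $A_x\cup\{x\}$. For a column $x$, this says

$$\Big(\sum_{a\in A_x}p_af_a^T\Big)\Theta^T=\Theta^Tf_xp_x^T\qquad\text{for all }\Theta .$$

Taking first $\Theta=I$, we see that $f_xp_x^T$ commutes with all matrices. Its rank is at most $1<r$, so $f_x=0$. Rows are symmetric. Thus $f$ is supported on $P$, and the Claim gives $f=0$.

**Counting dimensions** We have shown that $Y^+$ projects dominantly onto $(\mathbb C^r)^{B\cup S}$. Scaling the positions of $S'$ does not change the image, so the general fibre has dimension at least $|S'|$. By (7),

$$r(|B|+|S|)+|S'|\le r(|B|+|S'|)+|S| .$$

Hence $(r-1)|S|\le(r-1)|S'|$. Since $r\ge2$, this contradicts $|S'|<|S|$. The theorem holds with $c=\varepsilon/3$. ∎

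## 4. Conclusion

Relaxed Henneberg-1 to Henneberg-$r$ extensions reach every minimal problem of rank $r$ through minimal problems. The last type is needed, since the matrices of Lemma 3.3 have minimum degree $2r-1$. For $r\ge2$, no collection of safe extensions of bounded size, or even of sublinear size, reaches them all. Our lower bound concerns steps from a single smaller matrix. We leave open whether safe steps suffice when they may also keep or reduce the size, or may glue several large matrices together.
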